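# A Short Proof of the Cost-of-Privacy Bound in Asynchronous Differentially-Private Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the algorithm of Farokhi, Wu, Smith, and Kaafar, in which a learner trains a model by asking one data owner at a time for a noisy gradient. Their main theorem bounds the error of the model in terms of the horizon, the amount of data, and the privacy budgets. Its proof adapts a general theory of optimization over random networks. We replace that theory with one elementary inequality that needs no mixing matrix, spectral gap, or consensus estimate. It gives both bounds of the theorem in the long-run form that the original argument supports, with an explicit transient at every iteration. The transient cannot be dropped: with constants independent of the horizon and the amount of data, the theorem as printed is false. Once the algorithm is retuned, the same inequality proves the printed bounds with such constants, within the same horizon and budgets.

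**Index Terms**—Differential privacy; Asynchronous learning; Gossip; Stochastic gradient method.

## 1 Introduction

Banks, hospitals, and other holders of sensitive records can often build better machine learning (ML) models together than alone. They may be unable to pool their records or even to be online at the same time. Farokhi, Wu, Smith, and Kaafar [1] address both obstacles by letting a central learner collect differentially-private (DP) gradients from one owner at a time. Their main result [1, Theorem 2] bounds the distance from the trained model to the non-private optimum. It also bounds the resulting loss of fitness, which they call the cost of privacy.

In this paper, we give a direct proof of these bounds. Each iteration starts by averaging the central model with one local model. This displaces the point at which the gradient is evaluated, at a cost linear in the gap between the two models. It also lowers their total squared error, by an amount quadratic in the same gap. The gain pays for the cost, up to a term of the order of the squared learning rate. We therefore never need to show that the models are close to each other.

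The statement in [1] needs a correction. Its proof bounds a limit superior over infinitely many iterations and then applies that bound at the horizon $T$, although the learning rate depends on $T$. Theorem 1 below proves the limiting bounds and supplies the term missing at finite times. Theorem 2 shows that the printed claim at time $T$ is immediate or false, according to what its constants may depend on. In the stronger reading, no proof of it can exist. Theorem 3 recovers that reading for a retuned algorithm.

## 2 Related Work

*ML with Differential Privacy*: The Laplace mechanism is due to Dwork et al. [2]. Bassily et al. [3] give upper and lower bounds for private empirical risk minimization on a single dataset. Wu et al. [4] analyse several owners who respond synchronously, and [1] is the asynchronous counterpart of that work.

*Asynchronous and Decentralized Optimization*: The proof in [1] embeds the algorithm in the framework of Touri, Nedić, and Ram [5]; see also [6]. It imports a contraction theorem for random mixing matrices and modifies three propositions, on disagreement, distance, and fitness. Lee and Nedić [7] prove a closely related asymptotic bound by combining an iterate relation with a spectral estimate of disagreement. Recent analyses of synchronous subgradient methods [8, Lemmas 3.1, 3.4, 3.8] and primal-dual gossip [9, Lemma 1] also *use a separate consensus estimate*. The decrease in squared error caused by averaging is discarded in, for example, [7, (22)]. Keeping it is what shortens our proof.

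*Random Projections and Stochastic Gradients*: Our ingredients are known. Pairwise averaging is an orthogonal projection [10]. Paying for a Lipschitz error with the decrease from a projection is a device from random constraint projection methods [11], [12]. We apply it with the central model as the point of comparison. That model takes part in every exchange, so no graph constant is needed. The weighted averaging in Theorem 3 follows [13], and the lower bound in Theorem 2 uses Le Cam's two-point method [14].

## 3 Asynchronous Training with DP Gradients

We use the setting of [1]. Owner $i\in\mathcal N=\{1,\dots,N\}$ has a dataset $\mathcal D_i$ of $n_i$ records and a privacy budget $\epsilon_i>0$. Put $n=\sum_i n_i$. For a model $\mathfrak M$, a loss $\ell$, and a regularizer $g$, the learner seeks the minimizer $\theta^*$ of the fitness

$$
f(\theta)=g(\theta)+\frac1n\sum_{i\in\mathcal N}\sum_{(x,y)\in\mathcal D_i}\ell(\mathfrak M(x;\theta),y)
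$$

over $\Theta=\{\theta\in\mathbb R^p:\|\theta\|_\infty\le\theta_{\max}\}$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_\Theta$ for the projection onto $\Theta$.

**Assumption 1.** The regularizer is $\sigma$-strongly convex, and the loss of every record is convex in $\theta$.

**Assumption 2.** On $\Theta$, we have $\|\nabla g\|\le\Xi_g$, and $\|\nabla_\theta\ell(\mathfrak M(x;\theta),y)\|\le\Xi$ for every possible record.

Put $C=\Xi_g+\Xi$. Since $\sigma\|\theta-\theta'\|\le\|\nabla g(\theta)-\nabla g(\theta')\|$, the assumptions imply

$$
\operatorname{diam}(\Theta)\le 2C/\sigma. \tag{1}
$$

Given a horizon $T$, owner $i$ answers a query at $\theta$ with

$$
\overline{\mathcal Q}_i(\theta)=\frac1{n_i}\sum_{(x,y)\in\mathcal D_i}\nabla_\theta\ell(\mathfrak M(x;\theta),y)+w. \tag{2}
$$

The coordinates of $w$ are fresh independent Laplace variables of scale $2\Xi T/(n_i\epsilon_i)$. This is the standard calibration [2] that makes $T$ answers $\epsilon_i$-DP when $\Xi$ also bounds the $1$-norm of the loss gradients. That condition can be arranged by multiplying $\Xi$ by $\sqrt p$, and our proofs do not need it.

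**Algorithm 1** ([1]). Given $T$ and $\rho>0$, set $\alpha=\rho/T^2$. Start the central model $\theta_{L,0}$ and the local models $\theta_{1,0},\dots,\theta_{N,0}$ at zero. In iteration $k=1,\dots,T$:

1. Draw $i=i_k$ uniformly from $\mathcal N$, independently of the past.
2. Form $\bar\theta_k=(\theta_{L,k-1}+\theta_{i,k-1})/2$ and query owner $i$ at this point.
3. Leave the other local models unchanged, and set

$$
\theta_{i,k}=\Pi_\Theta\Big[\bar\theta_k-\frac\alpha\sigma\Big(\frac12\nabla g(\bar\theta_k)+\frac{Nn_i}{n}\overline{\mathcal Q}_i(\bar\theta_k)\Big)\Big], \tag{3}
$$

$$
\theta_{L,k}=\Pi_\Theta\Big[\bar\theta_k-\frac\alpha\sigma\,\beta\,\nabla g(\bar\theta_k)\Big]. \tag{4}
$$

The proof in [1, Appendix B] analyses $\beta=1/2$, whereas the displayed update [1, (7)] has $\beta=(N-1)/N$. We take $\beta=1/2$ unless stated otherwise, because this gives $g$ total weight one in (3) and (4). Remark 1 covers the other value.

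## 4 Performance of the Trained Models

Define

$$
B=\frac1{T^2}+N\sum_{i\in\mathcal N}\Big(\frac1T+\frac{2\sqrt2}{n\epsilon_i}\Big)^2
\ \ge\ \frac{N^2}{T^2}+8N\sum_{i\in\mathcal N}\frac1{(n\epsilon_i)^2}. \tag{5}
$$

The main theorem of [1] asserts that, for each $N$, there are positive constants for which $\theta=\theta_{L,T}$ satisfies

$$
\mathbb E\|\theta-\theta^*\|^2\le c_1\sqrt B+c_2B, \tag{6}
$$

$$
\mathbb E f(\theta)-f(\theta^*)\le c_1'\sqrt B+c_2'B. \tag{7}
$$

Call constants *uniform* if they depend only on $N,\rho,p,\sigma,\Xi_g,\Xi$. Those given in the proof in [1] are uniform.

As in that proof, we allow the recursion to continue past $T$ with the same learning rate and noise scale. This continuation is only for analysis, since the privacy budgets cover $T$ answers.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*

$$
c=\frac{4pN\rho C^2}{\sigma^2},\qquad r_k=(N+1)\|\theta^*\|^2\exp\Big(-\frac{\rho k}{2NT^2}\Big).
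$$

*For every $k\ge0$, the iterates of Algorithm 1 satisfy*

$$
\mathbb E\|\theta_{L,k}-\theta^*\|^2\le cB+r_k,\qquad
\mathbb Ef(\theta_{L,k})-f(\theta^*)\le C\sqrt{cB+r_k}. \tag{8}
$$

*In particular, (6) and (7) hold for the limit superior as $k\to\infty$, with the uniform constants $c_2=c$ and $c_1'=C\sqrt c$ and any $c_1,c_2'\ge0$.*

*Proof.* See Appendix A. ∎

Each limiting bound needs only one of its two terms, and the gradients need not be Lipschitz. The factor $p$ comes from the variance of a $p$-dimensional Laplace vector, which [1] computes as for a scalar.

**Remark 1.** Appendix A uses the two update directions only through their sum and the sum of their norms. Hence Theorem 1 holds for any $\beta\ge0$ if $g,\sigma,\Xi_g,\rho$ are multiplied by $\beta+1/2$ in its statement, with the algorithm unchanged. The fitness being minimized is then $f+(\beta-1/2)g$. For $\beta=(N-1)/N$, this is $f$ only when $N=2$.

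The passage from [1, (12)] to the final bound in [1] amounts to dropping $r_T$. However, $r_T$ tends to $(N+1)\|\theta^*\|^2$ as $T\to\infty$. The next result shows what remains true at time $T$.

**Theorem 2.** *Fix any $N$, $\rho$, and $\beta$, and let Assumptions 1 and 2 hold.*

*(a) Inequalities (6) and (7) hold for $\theta_{L,T}$ if the constants may also depend on $T$. They likewise hold, for all $T$ at once, if the constants may also depend on $n$ and the budgets.*

*(b) Neither inequality holds in general with uniform constants. This remains so if $\theta_{L,T}$ is replaced by any model computed from $T$ answers of the form (2).*

*Proof.* See Appendix B. ∎

By part (b), no choice of learning rates alone can give uniform constants. It is enough, however, to spend the budgets on a suitable number of rounds, decrease the learning rate, and average the iterates.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $K=\lceil B^{-1/2}\rceil$, so that $K\le T$. Run Algorithm 1 for $K$ iterations, with noise scales $2\Xi K/(n_i\epsilon_i)$ and with $\alpha=4N/(k+4N)$ in iteration $k$. Let $\hat\theta$ be the average of $\theta_{L,k}$, $0\le k<K$, with weights proportional to $k+4N$. Then $\hat\theta$ satisfies (6) and (7) for all horizons, datasets, and budgets, with the uniform constants*

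$$
c_1'=\frac{8N(2N^2+p)C^2}{\sigma},\qquad c_2'=\frac{8NpC^2}{\sigma},\qquad c_j=\frac{2c_j'}\sigma\quad(j=1,2).
$$

*Proof.* See Appendix C. ∎

The noise here is that of (2) for horizon $K$, so the privacy budgets are unchanged.

## 5 Analytical Validation

A scalar example shows why the transient in Theorem 1 is needed. Take $\Theta=[-1,1]$, $g(\theta)=\theta^2/2$, and loss $-y\theta$ with $y\in[-1,1]$. The inputs $x$ play no role, and $\sigma=\Xi_g=\Xi=1$. If all records have the same label $y$, then

$$
\theta^*=y,\qquad f(\theta)-f(\theta^*)=\tfrac12(\theta-y)^2. \tag{9}
$$

Choose $y=1$, $n_i=T$, $\epsilon_i=1$, and any $\beta\in[0,1]$. The noise has scale $2$, so $\mathbb E|w|=2$. Neither averaging nor projection increases the largest absolute value among the models. Each gradient step increases it by at most $\alpha(2+|w|)$. Thus $\mathbb E|\theta_{L,T}|\le4\rho/T$, and

$$
\mathbb E|\theta_{L,T}-\theta^*|^2\ge1-\frac{8\rho}T,\qquad\text{whereas}\qquad B=\frac{1+(N+2\sqrt2)^2}{T^2}.
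$$

As $T$ grows, the model stays near its starting point while the right-hand sides of (6) and (7), with uniform constants, tend to zero.

The example also confirms the choice $\beta=1/2$. If $\beta=(N-1)/N$ and $N\ge3$, Remark 1 places the long-run iterates within mean squared distance $O(B)$ of $2N/(3N-2)$, which differs from $\theta^*=1$.

## 6 Conclusions and Future Research

We derived the long-run cost-of-privacy bounds of [1], and their finite-time correction, from a single recursion for the total squared error. The printed bounds at time $T$ fail with uniform constants, but the same recursion proves them for a retuned algorithm. We do not claim that the resulting dependence on $N$, $p$, or the budgets is optimal. Future work could examine whether the learning-rate schedules of [8] remove the need for averaging in Theorem 3.

## References

[1] F. Farokhi, N. Wu, D. Smith, and M. A. Kaafar, "The cost of privacy in asynchronous differentially-private machine learning," arXiv:2003.08500, 2020; *IEEE Trans. Inf. Forensics Security*, 2021. Our numbering and comments refer to the arXiv text.

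[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *Theory of Cryptography Conference*, 2006.

[3] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

[4] N. Wu, F. Farokhi, D. Smith, and M. A. Kaafar, "The value of collaboration in convex machine learning with differential privacy," *IEEE Symp. Security and Privacy*, 2020.

[5] B. Touri, A. Nedić, and S. S. Ram, "Asynchronous stochastic convex optimization over random networks: Error bounds," *Information Theory and Applications Workshop*, 2010.

[6] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Asynchronous gossip algorithm for stochastic optimization: Constant stepsize analysis," in *Recent Advances in Optimization and its Applications in Engineering*, Springer, 2010, pp. 51–60.

[7] S. Lee and A. Nedić, "Asynchronous gossip-based random projection algorithms over networks," arXiv:1304.1757, 2013.

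[8] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

[9] A. van Elst, O. Fercoq, I. Colin, and S. Clémençon, "Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning," arXiv:2601.20571, 2026.

[10] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] A. Nedić, "Random algorithms for convex minimization problems," *Math. Program.*, vol. 129, 2011.

[12] M. Wang and D. P. Bertsekas, "Stochastic first-order methods with random constraint projection," *SIAM J. Optim.*, vol. 26, 2016.

[13] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, Ch. 2.

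## Appendix A: Proof of Theorem 1

Define

$$
F_i(\theta)=g(\theta)+\frac Nn\sum_{(x,y)\in\mathcal D_i}\ell(\mathfrak M(x;\theta),y),\qquad
V_k=\sum_{j\in\mathcal N\cup\{L\}}\|\theta_{j,k}-\theta^*\|^2.
$$

Each $F_i$ is $\sigma$-strongly convex and $NC$-Lipschitz on $\Theta$, and their average is $f$. Suppose first that $\alpha\le1$, and put $a=\alpha/\sigma$.

Condition on the past and on $i_k=i$. Let $e=\bar\theta_k-\theta^*$ and $d=\bar\theta_k-\theta_{L,k-1}$. Only two terms of $V_{k-1}$ change in iteration $k$. Their sum before the update is

$$
S_i=\|e-d\|^2+\|e+d\|^2=2\|e\|^2+2\|d\|^2.
$$

Write the steps in (3) and (4) as $-a(u+\xi)$ and $-av$, where $\xi=(Nn_i/n)w$. Then $u+v=\nabla F_i(\bar\theta_k)$ and $\|u\|+\|v\|\le NC$. The noise $\xi$ has mean zero and second moment $\nu_i^2=8pN^2\Xi^2T^2/(n\epsilon_i)^2$. Projection does not increase the distance to $\theta^*$, so the sum $S_i'$ of the two terms after the update satisfies

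$$
\begin{aligned}
\mathbb ES_i'&\le\mathbb E\|e-a(u+\xi)\|^2+\|e-av\|^2\\
&\le2\|e\|^2-2a\langle\nabla F_i(\bar\theta_k),e\rangle+a^2(N^2C^2+\nu_i^2).
\end{aligned}
$$

Strong convexity, followed by $F_i(\bar\theta_k)\ge F_i(\theta_{L,k-1})-NC\|d\|$, gives

$$
\langle\nabla F_i(\bar\theta_k),e\rangle\ge\frac\sigma2\|e\|^2+F_i(\theta_{L,k-1})-F_i(\theta^*)-NC\|d\|.
$$

Substitute this and use $2aNC\|d\|\le\|d\|^2+a^2N^2C^2$. The terms in $e$ and $d$ become $(2-\alpha)\|e\|^2+\|d\|^2$, which is at most $(1-\alpha/2)S_i$ because $\alpha\le1$. Hence

$$
\mathbb ES_i'-S_i\le-\frac\alpha2S_i-2a\big[F_i(\theta_{L,k-1})-F_i(\theta^*)\big]+a^2(2N^2C^2+\nu_i^2).
$$

Now average over $i$ and over the past. The point $\theta_{L,k-1}$ does not depend on $i$, and $\sum_iS_i\ge V_{k-1}$. With $\Delta_k=\mathbb Ef(\theta_{L,k})-f(\theta^*)\ge0$, we obtain

$$
\boxed{\ \mathbb EV_k\le\Big(1-\frac\alpha{2N}\Big)\mathbb EV_{k-1}-\frac{2\alpha}\sigma\Delta_{k-1}+\frac{\alpha^2}{\sigma^2}M_T\ } \tag{10}
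$$

where $M_T=2N^2C^2+8pN\Xi^2T^2\sum_i(n\epsilon_i)^{-2}$.

By (5), $M_T\le2pC^2T^2B$. Dropping the term in $\Delta_{k-1}$ and summing a geometric series gives

$$
\mathbb E\|\theta_{L,k}-\theta^*\|^2\le\mathbb EV_k\le\Big(1-\frac\alpha{2N}\Big)^kV_0+\frac{2N\alpha M_T}{\sigma^2}\le r_k+cB.
$$

If $\alpha>1$, the first bound in (8) follows directly from (1), since $cB\ge c/T^2\ge4C^2/\sigma^2$.

Finally, $f$ is $C$-Lipschitz on $\Theta$, so $\Delta_k\le C\,(\mathbb E\|\theta_{L,k}-\theta^*\|^2)^{1/2}$. This gives the second bound in (8). ∎

## Appendix B: Proof of Theorem 2

(a) By (1), the left-hand sides of (6) and (7) are at most $4C^2/\sigma^2$ and $2C^2/\sigma$. Let $B_0$ be $T^{-2}$ in the first case and $8N\sum_i(n\epsilon_i)^{-2}$ in the second. Since $B\ge B_0$, we may take $c_2=4C^2/(\sigma^2B_0)$, $c_2'=2C^2/(\sigma B_0)$, and any $c_1,c_1'>0$.

(b) Use the loss and regularizer of Section 5, with $n_i=m$, $\epsilon_i=1$, and $T=m^2$. Compare the instance in which all labels are $y=1$ with the one in which all are $y=-1$. Whatever the queries, the answers are independent Laplace variables with centre $-y$ and scale $2m$.

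The Kullback–Leibler divergence between the two laws of one answer is

$$
\exp(-1/m)-1+\frac1m\le\frac1{2m^2}.
$$

For all $T$ answers it is therefore at most $1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds the total variation distance by $1/2$.

Every output $\theta$ satisfies $(\theta-1)^2+(\theta+1)^2\ge2$. Integrating against the minimum of the two densities shows that the two mean squared errors sum to at least $2(1-\mathrm{TV})\ge1$. By (9), one instance has mean squared error at least $1/2$ and expected excess fitness at least $1/4$. Yet $B\to0$ as $m\to\infty$, while uniform constants stay fixed. ∎

## Appendix C: Proof of Theorem 3

Inequality (10) concerns a single iteration and holds for any $\alpha\in(0,1]$. Apply it with $M_K$ in place of $M_T$ and with $\alpha=4N/s$, where $s=k+4N$. Multiplying by $s(s-1)$ gives

$$
\frac{8N}\sigma(s-1)\Delta_{k-1}\le(s-1)(s-2)\,\mathbb EV_{k-1}-s(s-1)\,\mathbb EV_k+\frac{16N^2M_K}{\sigma^2}.
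$$

Since $\pm\theta^*\in\Theta$, (1) gives $V_0\le(N+1)C^2/\sigma^2\le M_K/\sigma^2$. Summing over $k=1,\dots,K$ therefore yields

$$
\frac{8N}\sigma\sum_{k=0}^{K-1}(k+4N)\Delta_k\le16N^2\Big(V_0+\frac{KM_K}{\sigma^2}\Big)\le\frac{32N^2KM_K}{\sigma^2}.
$$

The weights $k+4N$ sum to at least $K^2/2$, and $M_K\le C^2(2N^2+pK^2B)$ by (5). By convexity of $f$,

$$
\mathbb Ef(\hat\theta)-f(\theta^*)\le\frac{8NM_K}{\sigma K}\le\frac{8NC^2}\sigma\Big(\frac{2N^2}K+pKB\Big).
$$

The choice of $K$ gives $1/K\le\sqrt B$ and $KB\le\sqrt B+B$, which proves (7). Inequality (6) follows because strong convexity gives $f(\theta)-f(\theta^*)\ge\frac\sigma2\|\theta-\theta^*\|^2$ on $\Theta$. ∎
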